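# Cooperative Teaching Below the Recursive Teaching Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Zilles, Lange, Holte, and Zinkevich (2011) call a teaching protocol collusion-free if it is unaffected by renaming concepts, instances, and labels. They showed that two such protocols, subset teaching and recursive teaching, can use far fewer examples than classic teaching, and they left optimality open. For classes of VC dimension $d$, the best general guarantee for these protocols is $O(d^2)$, which was recently shown to be tight.

We describe a collusion-free protocol that is optimal on every finite class, and show that it goes below the quadratic bound. If the class has recursive teaching dimension $r$ and every instance has a duplicate, the protocol uses
$$O\big(\sqrt{rd\log(2r)}\big)=O\big(d^{3/2}\sqrt{\log(2d)}\big)$$
examples. The same bound holds for every finite class if the teacher may put an example into its unordered batch twice. Duplicates do not help the earlier protocols.

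Without any duplicates, $d$ examples suffice whenever the symmetries of the class act on its concepts as a group of prime power order.

**Keywords:** Teaching dimension, Collusion, VC dimension, Symmetry

## 1. Introduction

A learner needs less data when a helpful teacher selects the examples. How much can be saved depends on what the two parties may agree on beforehand. With a shared numbering of instances and concepts, a sample can serve as a mere code word. Zilles et al. (2011) exclude such agreements by requiring that a protocol behave identically on all representations of a concept class.

Their main results are that two protocols meet this requirement while improving greatly on the teaching dimension. The resulting sample complexities are the subset teaching dimension (STD) and the recursive teaching dimension (RTD). Both equal 2 for monomials, but each can exceed the other by an arbitrary amount. This raises the question: *How many examples does the best collusion-free protocol need?*

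The obstacle is symmetry. Consider the class of all subsets of $n$ instances. With an agreed representation, fewer than $0.23n$ examples suffice for large $n$ (Mansouri et al., 2022). A collusion-free teacher needs all $n$. If it omits an instance, exchanging the two labels of that instance preserves both the class and the sample, but changes the target.

Our approach is to turn such symmetries into shattered sets. A symmetry that fixes many examples and changes the label of another one can be composed with other symmetries of this kind. We show that at most $d$ of them can be met while passing through a teaching set, where $d$ is the VC dimension. Sharing the work among many passes replaces a teaching set of size $r$ by about $\sqrt{rd}$ examples.

The main result, Theorem 13, bounds the optimal sample complexity by the geometric mean of RTD and VC dimension, up to the square root of a logarithm. In the worst case this lowers $\Theta(d^2)$ to $O(d^{3/2}\sqrt{\log d})$. The theorem assumes either that each instance has a duplicate or that an example may be repeated once. For Boolean functions, one irrelevant variable provides the duplicates. Theorem 14 shows that the earlier protocols remain at least quadratic on classes with duplicates.

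For classes without duplicates and samples without repetitions, we do not obtain a general subquadratic bound. Theorem 8 gives the bound $d$ in that setting under a condition on the symmetries.

## 2. Related work

Hu et al. (2017) proved that the RTD is $O(d^2)$. Matching lower bounds were found by Chen et al. (2026), Benevides et al. (2026), and Hanneke and Shaeiri (2026). The latter two papers also cover the no-clash teaching dimension (NCTD) of Kirkpatrick et al. (2019). This is the optimal complexity under the criterion of Goldman and Mathias (1996), by which additional correct examples must not mislead the learner. Hence no protocol satisfying that criterion is subquadratic. Like subset teaching, our protocol is required to satisfy only the criterion of Zilles et al.

Mansouri et al. (2022) introduced a variant of the STD that is at most $d$; Simon and Telle (2025) compare it with other parameters defined by matchings. These models select one sample per concept and do not require the selection to respect symmetries. Their bounds therefore do not apply to the question studied here.

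Several of our tools are borrowed. Supports are standard in the study of symmetric computation, see Blass et al. (1999). The spanning argument in Lemma 7 is that of Gurvits (1997) and Smolensky (1997). Averaging over random orderings follows the leave-one-out method of Haussler et al. (1994), and sharing leave-one-out computations along a binary tree is used for cross-validation by Joulani et al. (2015). Li (2026) relates teaching to pointwise stabilizers in a different setting, where the target is a group element.

## 3. Teaching sets and collusion-free protocols

Let $X$ be a finite instance space. An *example* is an element $e$ of $X\times\{+,-\}$, and $\neg e$ is the same instance with the opposite label. A *sample* is a set of examples. We identify a concept $c$ with the sample $\{(x,c(x))\mid x\in X\}$. Concept classes are nonempty, and
$$\mathit{Cons}(S,C)=\{c\in C\mid S\subseteq c\}.$$
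The VC dimension $\mathit{VCD}(C)$ is the largest size of a set of instances on which $C$ realizes all labelings. Such a set is called *shattered*.

### 3.1 Recursive teaching sets

A sample $S$ is a *teaching set* for $c$ in $C$ if $\mathit{Cons}(S,C)=\{c\}$. Recursive teaching repeatedly removes the concepts that have the smallest teaching sets in the remaining class. The family $\mathit{RTS}(c,C)$ consists of the smallest teaching sets for $c$ at the time of its removal, and $\mathit{RTD}(C)$ is the largest size of any of these sets.

Two properties are immediate. First, the families $\mathit{RTS}(c,C)$ of different concepts are disjoint. Second, every subclass $C'\subseteq C$ has a member with a teaching set in $C'$ of size at most $\mathit{RTD}(C)$, namely one that is removed first.

The parameter $\mathit{NCTD}(C)$ is the least $k$ for which one can choose samples $S_c\subseteq c$ of size at most $k$ such that no two distinct concepts satisfy both $S_c\subseteq c'$ and $S_{c'}\subseteq c$. It is at most $\mathit{RTD}(C)$. We use the following known results.

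**Theorem 1** *Let $C$ be a finite class with $d=\mathit{VCD}(C)\ge1$.*

1. (Hu et al., 2017) $\mathit{RTD}(C)\le 40d^2$.
2. (Hanneke and Shaeiri, 2026, Theorem 58) $\mathit{RTD}(C)=O(d\log(1+\log_2|C|))$.
3. (Benevides et al., 2026; Hanneke and Shaeiri, 2026, Theorem 1) *For every sufficiently large $m$, some finite class of VC dimension $m$ has NCTD $\Omega(m^2)$.*

Assertion 2 is stated in its source as $O(d\log(1+L/d))$, where $L\le\log_2|C|$ is the Littlestone dimension. We use it only to save a logarithmic factor.

### 3.2 Avoiding coding tricks

**Definition 2** *A renaming is a bijection $g$ between the examples over two instance spaces such that $g(\neg e)=\neg g(e)$ for all $e$. A symmetry of $C$ is a renaming with $gC=C$. The group of all symmetries is denoted by $G(C)$.*

Here renamings act elementwise on samples, concepts, and classes. Two classes are equivalent in the sense of Zilles et al. (2011, Definition 12) exactly if a renaming maps one to the other. The *orbit* of a concept or sample is its set of images under $G(C)$.

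**Definition 3** *A teaching map for $C$ assigns to each $c\in C$ a nonempty family $T(c)$ of subsets of $c$, such that the families of different concepts are disjoint. Its order is the largest size of a sample used.*

*A protocol specifies a teaching map $T_C$ for every class $C$. It is collusion-free if $T_{gC}(gc)=gT_C(c)$ for all classes $C$, all $c\in C$, and all renamings $g$.*

The teacher presents any member of $T_C(c)$, and the learner returns the unique concept whose family contains it.

This is Definition 13 of Zilles et al., stated for the family of samples that the teacher is permitted to use. Their protocols need this reading too. For the class of all singletons and the empty concept, subset teaching presents one negative example for the empty concept, and no particular choice of that example is invariant. Subset teaching sets and recursive teaching sets both define collusion-free protocols in the sense of Definition 3.

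## 4. The invariant teaching dimension

### 4.1 The model

**Definition 4** *A teaching map $T$ for $C$ is invariant if $T(gc)=gT(c)$ for all $g\in G(C)$ and $c\in C$. The invariant teaching dimension $\mathit{ITD}(C)$ is the least order of an invariant teaching map for $C$.*

**Theorem 5** *Every collusion-free protocol has order at least $\mathit{ITD}(C)$ on every class $C$. One collusion-free protocol attains this value on all classes. In particular,*
$$\mathit{ITD}(C)\le\min\{\mathit{STD}(C),\mathit{RTD}(C)\}.$$

*Proof.* Definition 3, applied to symmetries, shows that each $T_C$ is invariant. This gives the lower bound.

Conversely, from each equivalence class choose a representative $C$ and an invariant teaching map $T$ of least order, for instance the lexicographically first ones. Put $T_{gC}(gc)=gT(c)$. If $gC=g'C$ and $gc=g'c'$, then $g^{-1}g'$ is a symmetry mapping $c'$ to $c$, so that $gT(c)=g'T(c')$. The protocol is thus well defined, and it is collusion-free by construction. □

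For monomials over $m\ge2$ variables, the optimal protocol uses exactly two examples. The upper bound follows from Theorem 19 of Zilles et al. For the lower bound, note that there are $3^m+1$ concepts but only $2^{m+1}+1$ samples of size at most one.

The *doubling* of a class is obtained by replacing each instance by two identically labeled copies.

**Proposition 6** *The class of all subsets of $d$ instances has ITD and VC dimension $d$. So does its doubling.*

*Proof.* Both classes have VC dimension $d$ and RTD $d$. A sample with fewer than $d$ examples misses all copies of some instance. Negating these copies is a symmetry that fixes the sample and changes every concept. An invariant teaching map therefore cannot use this sample. □

### 4.2 Comparison to the VC dimension

A teacher has to identify both the orbit of the target and the target within its orbit. The first task never needs more than $\mathit{VCD}(C)$ examples.

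**Lemma 7** *Let $d=\mathit{VCD}(C)$ and let $\mathbb F$ be a field. One can assign to each orbit $O\subseteq C$ a sample $S_O$ of size at most $d$ such that*

1. *$|\mathit{Cons}(S_O,O)|$ is nonzero in $\mathbb F$, and*
2. *the samples $S_O$ lie in pairwise different orbits.*

*Proof.* For $x\in X$, let $m_x:C\to\mathbb F$ be the indicator function of the concepts containing $(x,+)$. Put $m_U=\prod_{x\in U}m_x$. These products span all functions $C\to\mathbb F$, since the indicator of a single concept is a product of factors $m_x$ and $1-m_x$.

If $|U|>d$, some labeling of $U$ is not realized. With $U^+$ and $U^-$ denoting its positive and negative instances, we have
$$\prod_{x\in U^+}m_x\prod_{x\in U^-}(1-m_x)=0 .$$
Thus $m_U$ is a linear combination of functions $m_V$ with $V\subsetneq U$. By induction, the functions $m_U$ with $|U|\le d$ already span.

Form a matrix over $\mathbb F$ with a row for each orbit $O$ of concepts and a column for each orbit of samples $S$ of size at most $d$. Its entry is $|\mathit{Cons}(S,O)|$, which does not depend on the representative $S$.

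Suppose a combination of the rows with coefficients $a_O$ vanishes. Put $a(c)=a_O$ for $c\in O$. The columns of the all-positive samples give $\sum_c a(c)m_U(c)=0$ whenever $|U|\le d$. Since these functions span, $a=0$.

So the rows are independent, and some square submatrix containing all rows is nonsingular. A nonzero term in the expansion of its determinant gives the required assignment. □

For some symmetry groups, the same samples accomplish the second task.

**Theorem 8** *If the permutation group induced by $G(C)$ on $C$ has order a power of a prime $p$, then $\mathit{ITD}(C)\le \mathit{VCD}(C)$.*

*Proof.* Apply Lemma 7 over the field with $p$ elements. The symmetries $g$ with $gS_O=S_O$ act on $\mathit{Cons}(S_O,O)$, and all orbit sizes of this action are powers of $p$. Since $p$ does not divide $|\mathit{Cons}(S_O,O)|$, the action has a fixed concept $c_O$.

For $c\in O$, put $T(c)=\{gS_O\mid g\in G(C),\ gc_O=c\}$. These families are nonempty and invariant, and their members are subsets of $c$. If $gS_O=g'S_{O'}$, then $O=O'$ and $g^{-1}g'$ maps $S_O$ to itself. It therefore fixes $c_O$, and $gc_O=g'c_O$. So the families are disjoint. □

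## 5. Why few examples break enough symmetry

We now allow arbitrary symmetry groups. Throughout this section, fix a class $C$ of VC dimension $d\ge1$ and a concept $c\in C$. Write $G=G(C)$, and let $G_W$ be the group of symmetries that fix every individual example in $W$.

**Definition 9** *A sample $W\subseteq c$ secures an example $e\in c$ if $ge\in c$ for all $g\in G_W$. It is a support of $c$ if $gc=c$ for all $g\in G_W$.*

A sample secures its own members, and an example remains secured when the sample grows.

Let $R$ be a teaching set for $c$ in its orbit. If $W$ secures every member of $R$, then $W$ is a support of $c$. Indeed, each $g\in G_W$ satisfies $R\subseteq g^{-1}c$, which forces $g^{-1}c=c$.

### 5.1 Scanning a teaching set

Let $(e_1,\dots,e_r)$ be an ordering of $R$. The *scan* of this ordering starts with $Y=\emptyset$ and performs the following step at positions $i=r,r-1,\dots,1$.

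> Let $Q=\{e_1,\dots,e_{i-1}\}$. If $Q\cup Y$ secures $e_i$, do nothing. Otherwise choose $g\in G_{Q\cup Y}$ with $ge_i\notin c$, and add $e_i$ and $\neg(ge_i)$ to $Y$.

A step of the second kind is called a *hit*. We choose $g$ by a fixed rule that depends only on $e_i$ and on the sets $Q$ and $Y$. Note that $Y\subseteq c$ throughout, and that $Q\cup Y$ secures $e_i$ after the step.

For illustration, let $C$ consist of the singletons over $x_1,\dots,x_n$, where $n\ge3$. Let $c$ be positive on $x_1$, and let $R$ consist of its $n-1$ negative examples. The first step finds the symmetry that exchanges $x_1$ with the scanned instance. It adds $(x_1,+)$ to $Y$, and this example secures everything else. The next lemma shows that hits are always this scarce.

**Lemma 10** *Every scan has at most $d$ hits.*

*Proof.* Let $a_1,\dots,a_h$ be the examples scanned at the hits, in order of time, and let $g_1,\dots,g_h$ be the chosen symmetries.

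If $j<i$, then $a_i$ belongs to $Q$ at the $j$th hit, so $g_j$ fixes $a_i$. If $j>i$, then $a_i$ and $\neg(g_ia_i)$ belong to $Y$ at the $j$th hit, so $g_j$ fixes both $a_i$ and $g_ia_i$.

For $\varepsilon\in\{0,1\}^h$, let $g=g_h^{\varepsilon_h}\cdots g_1^{\varepsilon_1}$, where the rightmost factor is applied first. The two observations give
$$ga_i=g_i^{\varepsilon_i}a_i\qquad\text{for all } i.$$
Hence the concept $g^{-1}c$ contains $a_i$ if and only if $\varepsilon_i=0$. The examples $a_i$ are distinct members of $c$, so they have distinct instances. These instances are shattered, and $h\le d$. □

### 5.2 Combining scans

A single scan secures an example only with the help of all examples not yet scanned. We therefore set aside a small part $P$ of $R$. For each remaining example, we run a scan in which it comes immediately before $P$. These scans can be arranged to share most of their steps.

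**Theorem 11** *If $c$ has a teaching set of size at most $r$ in its orbit, where $r\ge1$, then $c$ has a support of size at most*
$$\min\Big\{r,\ \sqrt{12\,rd\,(1+\ln r)}\Big\}.$$

*Proof.* Let $R$ be the teaching set. It is itself a support. The claim is trivial for $R=\emptyset$, and the bound increases with $r$, so we may assume $|R|=r$. Put $s=\sqrt{12rd(1+\ln r)}$. We may also assume $s<r$.

Let $f_i$ be the probability that the scan of a uniformly random ordering of $R$ has a hit at position $i$. By Lemma 10,
$$\sum_{i=1}^r f_i\le d.\tag{1}$$

Fix $p\in\{0,\dots,r-1\}$. Let $(z_1,\dots,z_r)$ be a uniformly random ordering of $R$, and put $P=\{z_1,\dots,z_p\}$. Form a binary tree of intervals with root $\{p+1,\dots,r\}$. An interval $I$ with $|I|\ge2$ has as children its first $\lfloor|I|/2\rfloor$ and its last $\lceil|I|/2\rceil$ elements.

Consider a leaf $\{a\}$ and the path $I_0\supset I_1\supset\dots\supset I_q=\{a\}$ leading to it. The scan associated with this leaf treats the examples $z_i$ in the following order of indices:
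$$I_0\setminus I_1,\quad I_1\setminus I_2,\quad\dots,\quad I_{q-1}\setminus I_q,\quad \{a\},\quad \{1,\dots,p\}.$$
Each block is taken in decreasing order. Stop the scan after the step on $z_a$, and let $Y_a$ be its current set $Y$. In that step $Q=P$, so $P\cup Y_a$ secures $z_a$. Consequently
$$W_p=P\cup\bigcup_a Y_a$$
secures all of $R$ and is a support of $c$. We estimate its expected size.

First, consider an edge from $I$ to a child $I'$. The steps on the block $I\setminus I'$ are identical for all leaves below $I'$, because they have the same history and the same sets $Q$. We count these steps once, for the edge. Each leaf also has one final step. Every counted step contributes at most two examples to $W_p$, and does so only if it is a hit.

Second, the ordering associated with a leaf arises from $(z_1,\dots,z_r)$ by a fixed permutation of the positions. It is therefore uniformly distributed. A counted step at position $p+j$ of its scan is thus a hit with probability $f_{p+j}$.

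Third, at most $3r/j$ counted steps have position $p+j$. For $j=1$, these are the $r-p$ final steps. For $j\ge2$, there is one for each edge $(I,I')$ with $|I'|<j\le|I|$. A path from the root contains at most one such edge, so the intervals $I'$ in question are pairwise disjoint. Each has size at least $\lfloor j/2\rfloor\ge j/3$, which proves the count.

By linearity of expectation,
$$\mathbb E|W_p|\le p+6r\sum_{i=p+1}^r\frac{f_i}{i-p}.$$

Let $t=\lceil s\rceil\le r$, and average over $p=0,\dots,t-1$. For fixed $i$, the numbers $1/(i-p)$ with $p<i$ sum to at most $1+\ln r$. Using (1), we obtain
$$\frac1t\sum_{p=0}^{t-1}\mathbb E|W_p|\le\frac{t-1}{2}+\frac{6rd(1+\ln r)}{t}\le\frac s2+\frac s2 .$$
Hence some $p$ and some ordering yield a support of size at most $s$. □

## 6. Invariant teaching dimension versus recursive teaching dimension

### 6.1 From supports to samples

A support is not yet a usable sample, because a symmetry may permute its members. However, it leaves only a short list of candidates, and recursive teaching can finish the task within that list.

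A *split sample* for $c$ is a pair $(A,B)$ of disjoint subsets of $c$. Its size is $|A|+|B|$. Invariant teaching maps with split samples are defined as in Definitions 3 and 4.

**Lemma 12** *Let $|C|\ge2$, $d=\mathit{VCD}(C)$, and $r=\mathit{RTD}(C)$. Then $C$ has an invariant teaching map with split samples of size $O(\sqrt{rd\log(2r)})$.*

*Proof.* Put $\ell=1+\ln r$.

*Case 1.* $r\le d\ell$.

Use the pairs $(R,\emptyset)$ with $R\in\mathit{RTS}(c,C)$. Their size is at most $r\le\sqrt{rd\ell}$.

*Case 2.* $r>d\ell$.

Take the samples $S_O$ from Lemma 7 over the rationals, and choose $c_O\in\mathit{Cons}(S_O,O)$. Some member of $O$ has a teaching set in $O$ of size at most $r$. By symmetry, so does $c_O$. Theorem 11 gives a support of $c_O$ of size at most
$$k=\big\lfloor\min\{r,\sqrt{12rd\ell}\}\big\rfloor .$$
List its members in a sequence $w_O$.

For $g\in G(C)$, call $(gS_O,gw_O)$ a *description* of $gc_O$. Every concept has a description, and all examples occurring in it belong to that concept.

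No pair describes two concepts. Indeed, suppose $(gS_O,gw_O)=(g'S_{O'},g'w_{O'})$. Then $O=O'$ by Lemma 7, and $g^{-1}g'$ fixes each entry of $w_O$. It therefore fixes $c_O$, so $gc_O=g'c_O$.

For a sample $A$, let $L(A)$ be the set of concepts having a description in which exactly the examples of $A$ occur. Then $L(gA)=gL(A)$ for every symmetry $g$. Define
$$T(c)=\{(A,B)\mid c\in L(A),\ B\in\mathit{RTS}(c,L(A))\}.$$

All concepts in $L(A)$ contain $A$, so the minimality of $B$ implies $A\cap B=\emptyset$. The families $T(c)$ are nonempty. They are disjoint, because $A$ determines $L(A)$ and $B$ determines a concept within it. They are invariant, because recursive teaching sets commute with renamings.

It remains to bound the sizes. If $L(A)\ne\emptyset$, then $|A|\le k+d\le2r$. A description consists of a subset of $A$ and a sequence of at most $k$ members of $A$. Hence
$$|L(A)|\le2^{|A|}(|A|+1)^k,\qquad\text{so}\qquad \log_2|L(A)|=O((k+d)\ell).\tag{2}$$
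The class $L(A)$ has VC dimension at most $d$. If it has a single member, then $B=\emptyset$. Otherwise Theorem 1.2 gives $|B|=O(d\ell)$. Since $d\ell<\sqrt{rd\ell}$ in this case, we conclude that $|A|+|B|=O(\sqrt{rd\ell})$. □

Call two distinct examples *twins* if they belong to exactly the same concepts of $C$. Call $C$ *duplicated* if every example has a twin. Every doubling is duplicated, and so is every class of Boolean functions that all ignore a common variable.

**Theorem 13** *Let $C$ be a finite class with $|C|\ge2$, $d=\mathit{VCD}(C)$, and $r=\mathit{RTD}(C)$.*

1. *If $C$ is duplicated, then*
$$\mathit{ITD}(C)=O\big(\sqrt{rd\log(2r)}\big)=O\big(d^{3/2}\sqrt{\log(2d)}\big).$$
2. *If a batch may be a multiset with multiplicities at most two, then a collusion-free protocol achieves the same bound for every $C$, with examples counted according to multiplicity.*

*The implied constants are absolute.*

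*Proof. Assertion 1.* Call two instances equivalent if their labels agree in every concept or differ in every concept. Keep one instance from each equivalence class, and let $\bar C$ be the restricted class. Let $\pi(e)$ be the unique retained example that belongs to the same concepts as $e$.

The map $c\mapsto\pi(c)$ is a bijection from $C$ to $\bar C$. Replacing $e$ by $\pi(e)$ does not affect consistency, so the two classes have the same VC dimension and the same RTD. Each $g\in G(C)$ maps twins to twins. It therefore induces a symmetry $\bar g\in G(\bar C)$ with $\pi g=\bar g\pi$.

Let $\bar T$ be the map that Lemma 12 provides for $\bar C$. Say that a sample $S$ *represents* $(A,B)$ if $\pi(S)=A\cup B$, each member of $A$ has exactly one preimage in $S$, and each member of $B$ has exactly two. Let $T(c)$ consist of all samples representing a member of $\bar T(\pi(c))$.

Such samples exist because $C$ is duplicated. They are subsets of $c$ and have size $|A|+2|B|$. A sample represents at most one pair, so the families $T(c)$ are disjoint. If $S$ represents $(A,B)$, then $gS$ represents $(\bar gA,\bar gB)$, so $T$ is invariant. This proves the first bound. The second follows from Theorem 1.1.

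*Assertion 2.* Apply Lemma 12 to $C$ itself. Present each member of $A$ once and each member of $B$ twice. This gives an invariant teaching map with multisets. These maps extend to a collusion-free protocol as in the proof of Theorem 5. □

Theorem 1.2 can be replaced in this argument by the elementary inequality $\mathit{RTD}(L)\le\log_2|L|$ (see Doliwa et al., 2014). By (2), this costs a factor $O(\log(2r))$. The bound $O((d\log(2d))^{3/2})$ thus relies only on that inequality, the arguments above, and the result of Hu et al.

### 6.2 Comparison to the earlier protocols

The improvement is not a consequence of duplication alone. In particular, it cannot be obtained by using the better of subset teaching and recursive teaching on each class, the combination suggested by Zilles et al. (2011, Section 9).

**Theorem 14** *For every sufficiently large $d$, there is a duplicated class $C$ of VC dimension $d$ with*
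$$\min\{\mathit{STD}(C),\mathit{RTD}(C),\mathit{NCTD}(C)\}=\Omega(d^2)\quad\text{and}\quad \mathit{ITD}(C)=O\big(d^{3/2}\sqrt{\log d}\big).$$

*Proof.* Recall the iteration that defines the STD. It starts with the smallest teaching sets of each concept. In each round, the family of $c$ is replaced by the smallest samples that are contained in a current set of $c$ and in no current set of another concept.

Let $C_1$ be a class of VC dimension $d-2$ from Theorem 1.3. Let $C_2$ consist of all sets of size one or two over $d^2+1$ new instances. Then $\mathit{VCD}(C_2)=2$, and $\mathit{STD}(C_2)=d^2$ by the proof of Theorem 18.2 of Zilles et al. Put
$$C'=\{c_1\cup c_2\mid c_1\in C_1,\ c_2\in C_2\},$$
and let $C$ be the doubling of $C'$. Its VC dimension is $d$.

In each round of the iteration, a sample singles out $c_1\cup c_2$ exactly if its two parts single out $c_1$ and $c_2$. By induction, the current sets in $C'$ are precisely the unions of current sets in the two factors. By a second induction, the current sets in $C$ arise from those in $C'$ by choosing one copy of each example. Hence $\mathit{STD}(C)\ge d^2$.

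Next, take a non-clashing assignment of samples for $C$, and restrict it to the concepts with one fixed part $c_2$. Delete the examples over the instances of $C_2$, and identify copies. The result is a non-clashing assignment for $C_1$. Therefore
$$\mathit{RTD}(C)\ge\mathit{NCTD}(C)\ge\mathit{NCTD}(C_1)=\Omega(d^2).$$

The upper bound on $\mathit{ITD}(C)$ is Theorem 13.1. □

## 7. Conclusions

The notion of collusion proposed by Zilles et al. admits a protocol that is optimal on every class. It teaches monomials with two examples, and it teaches every duplicated class with $O(d^{3/2}\sqrt{\log d})$ examples. Subset teaching, recursive teaching, and all protocols that are valid in the sense of Goldman and Mathias need $\Omega(d^2)$ examples on some such class. These results concern sample size only. We do not claim that the optimal samples are intuitive or efficiently computable.

Two questions remain open. First, Proposition 6 and Theorem 13 place the worst case for duplicated classes between $d$ and $O(d^{3/2}\sqrt{\log d})$, and Theorem 8 suggests that it may be linear. Second, we do not know whether the duplicates in Theorem 13.1 can be dispensed with. They serve only to tell the two parts of a split sample apart. Removing them requires passing from symmetries that fix a sample pointwise to symmetries that fix it as a set. An analogous problem for graphs is studied by Gopaulsingh et al. (2025).
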